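\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{{\sf E}}
\newcommand{\Pro}{{\sf P}}
\newcommand{\Var}{{\sf Var}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}

\title{Low-rate renewal theory: exact conditions and exact rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\cL^r$ renewal theorem is studied when the step distribution varies with the level. For $r\ge1$, necessary and sufficient conditions for convergence are found, together with the exact order of the error and its leading term. For every $r>0$ and every random walk, the $r$th absolute moment of the first-passage time about any point $c\ge1$ is determined up to constants that depend on $r$ alone. The results are applied to estimation from level-triggered samples.
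\end{abstract}

\section{Introduction}

\subsection{Low-rate renewal theory}
Consider a random walk $(\tau_k)_{k\ge0}$, started at $0$, whose steps are independent copies of a variable $\tau$ with mean $\delta\in(0,\infty)$. Denote by $\nu(t):=\inf\{k\ge1:\tau_k>t\}$ its first-passage time over $t$. For a fixed step distribution and $r\ge1$, the condition $\E[(\tau^-)^r]<\infty$ is known to give
\begin{equation}\label{lln}
\delta\nu(t)/t\longrightarrow1\quad\text{in }\cL^r
\end{equation}
as $t\to\infty$; see Gut \cite[Chapter 3]{gut} for the result and its history.

Fellouris \cite{fel} allowed the step distribution to change with the level, so that $\delta\to\infty$ while $\delta=o(t)$. His main renewal theorem \cite[Theorem 2.2]{fel} assumes that
\begin{equation}\label{old}
\E[(\tau^+)^{r+1}]=O(\delta^{r+1})\quad\text{and}\quad \|\tau-\delta\|_{r\vee2}=O(\delta),
\end{equation}
where $\|Z\|_r:=\E[|Z|^r]^{1/r}$. It gives \eqref{lln}, with the bound
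\begin{equation}\label{oldrate}
\|\delta\nu(t)-t\|_r=O\bigl(\delta+\|\tau-\delta\|_{r\vee2}\sqrt{t/\delta}\,\bigr).
\end{equation}

Our main result, Theorem \ref{A}, states that when $\delta=o(t)$ and $r\ge1$, the convergence \eqref{lln} holds \emph{if and only if}
\begin{equation}\label{new}
\E\bigl[|\tau|\wedge(\tau^2/t)\bigr]=o(\delta)\quad\text{and}\quad
\E\bigl[|\tau|^r;\tau<-t\bigr]=o(\delta t^{r-1}).
\end{equation}
The same theorem replaces \eqref{oldrate} by matching upper and lower bounds. These are explicit and non-asymptotic, and their constants do not depend on the step distribution.

We then go further in two directions. Under \eqref{new} alone, we approximate $\delta\nu(t)-t$ in $\cL^r$ by a sum of independent variables. This gives the error up to a factor $1+o(1)$ whenever it is of larger order than $\delta$. We also find the order of $\E[|\nu(t)-c|^r]$ for all $r>0$, $t>0$ and $c\ge1$, with no assumption on the walk. This covers $r<1$, as well as the cases in which \eqref{lln} fails.

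\subsection{Motivation and earlier work}
The low-rate setup arises in \cite{fel} from sensors that report only when their cumulative observation has moved by a large threshold. The reporting times form a renewal process whose distribution depends on the threshold, and the threshold is tuned to the horizon. One therefore needs estimates that are uniform in the step distribution.

The sharp results that we know concern one fixed distribution. Kesten and Maller \cite{km} study the finiteness and growth of the moments of $\nu(t)$, and Griffin and Maller \cite{gm} characterize the stability of passage times of L\'evy processes. Central moments are treated by Chow, Hsiung and Lai \cite{chl} under moment assumptions, and by Iksanov, Marynych and Meiners \cite{imm} for positive steps in a domain of attraction. The approximation of a renewal process by the underlying sums is the subject of Bahadur--Kiefer theory; see Cs\'aki et al.\ \cite{ccrs}.

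Among results that are uniform in the distribution, the proofs in \cite{fel} rest on the overshoot inequalities of Lorden \cite{lor}, recently refined for exponential families by Kalimulina and Kelbert \cite{kk}. These inequalities account for the moment of order $r+1$ in \eqref{old}, and we do not use them. Blanchet and Glynn \cite{bg} and Tsirelson \cite{tsi} prove key renewal theorems that are uniform over suitable families. Closest to our last result are the bounds of Kwa\'snicki, Ma\l ecki and Ryznar \cite{kmr} for the distribution function of the supremum of a L\'evy process, which match under scaling conditions. Such bounds do not determine central moments, since knowing $\Pro(\nu(t)>k)$ up to a constant factor says nothing about small values of $\Pro(\nu(t)\le k)$.

\subsection{Summary}
Subsection \ref{s21} contains the main theorem, and Subsection \ref{s22} the leading term of the error. Subsection \ref{s23} treats arbitrary walks and all $r>0$. Subsection \ref{s24} specializes to renewal processes and Anscombe's theorem. Section \ref{s3} gives the statistical application, and Section \ref{s4} concludes.

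Limits ``as $\delta=o(t)$'' are taken along an arbitrary sequence of step distributions and levels with $\delta/t\to0$. By scaling, it does not matter whether $\delta\to\infty$. We write $a\lesssim b$ if $a\le C_rb$ with $C_r$ depending only on $r$, and $a\asymp b$ if $a\lesssim b\lesssim a$.

\section{Low-rate renewal theory}

\subsection{The case of random walks}\label{s21}
Let $\xi_i:=\tau_i-\tau_{i-1}-\delta$ and $\xi:=\xi_1$. For $r\ge1$, put $\psi_r(x):=x^2$ if $|x|\le1$ and $\psi_r(x):=|x|^r$ otherwise, so that
\begin{equation}\label{scale}
\lambda\psi_r(x)\le\psi_r(\lambda x)\le\lambda^{r\vee2}\psi_r(x),\qquad\lambda\ge1.
\end{equation}
With $\inf\emptyset=\infty$, define
\[
\omega_r(t):=\inf\Bigl\{a>0:\frac t\delta\,\E\Bigl[\psi_r\Bigl(\frac{\xi\wedge t}{a}\Bigr)\Bigr]\le1\Bigr\},
\qquad \beta(t):=\frac t\delta\,\E[(\xi-t)^+].
\]
The two quantities to be compared are
\[
\cE_r(t):=\delta+\|\delta\nu(t)-t\|_r,\qquad R_r(t):=\delta+\omega_r(t)+\beta(t).
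\]

\begin{theorem}\label{A}
Let $r\ge1$.
\begin{enumerate}
\item[(i)] For every step distribution with mean $\delta\in(0,\infty)$ and every $t\ge\delta$,
\[
\cE_r(t)\wedge t\asymp R_r(t)\wedge t.
\]
\item[(ii)] As $\delta=o(t)$, the convergence \eqref{lln} holds if and only if \eqref{new} does.
\end{enumerate}
\end{theorem}

We use two classical inequalities, both valid for $r\ge1$. For independent centered $Z_i$, the Marcinkiewicz--Zygmund and Burkholder--Davis--Gundy inequalities \cite{ct} give
\begin{equation}\label{mz}
\Bigl\|\sum_{i\le n}Z_i\Bigr\|_r\asymp\Bigl\|\max_{k\le n}\Bigl|\sum_{i\le k}Z_i\Bigr|\Bigr\|_r
\asymp\Bigl\|\Bigl(\sum_{i\le n}Z_i^2\Bigr)^{1/2}\Bigr\|_r.
\end{equation}
If the $Y_b$ are identically distributed and adapted to a filtration, each is independent of the past, and $B$ is a stopping time, then \cite[Theorem 1.5.2]{gut}
\begin{equation}\label{stop}
\Bigl\|\sum_{b\le B}Y_b\Bigr\|_r\lesssim\|Y_1\|_r\,\|B\|_r.
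\end{equation}
The next lemma is also known, in more general forms; see Klass \cite{kla} and Lata\l a \cite{lat}. We include a short proof.

\begin{lemma}\label{sums}
Let $r\ge1$ and let $\zeta_1,\dots,\zeta_n$ be i.i.d.\ and integrable, with partial sums $W_k$. Put $W_n^*:=\max_{k\le n}|W_k|$, $Q:=(\sum_i\zeta_i^2)^{1/2}$ and $\omega:=\inf\{a>0:n\E[\psi_r(\zeta_1/a)]\le1\}$. Then
\[
\|Q\|_r\asymp\omega,\qquad \|W_n\|_r\asymp\|W_n^*\|_r\asymp\omega+n|\E[\zeta_1]|.
\]
\end{lemma}

\begin{proof}
We may assume that $0<\|\zeta_1\|_r<\infty$ and $\omega=1$, so that $n\E[\psi_r(\zeta_1)]=1$. If $r\ge2$, then $\psi_r(x)=x^2\vee|x|^r$, and Rosenthal's inequality \cite{ros} gives
$\E[Q^r]\asymp(n\E[\zeta_1^2])^{r/2}+n\E[|\zeta_1|^r]\asymp1$. If $r<2$, then
\[
\E[Q^r]\le(n\E[\zeta_1^2;|\zeta_1|\le1])^{r/2}+n\E[|\zeta_1|^r;|\zeta_1|>1]\le2.
\]
Hence $\Pro(\sum_{i\ge2}\zeta_i^2\le16)\ge1/2$, and
\[
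\E[Q^r]=n\E[\zeta_1^2Q^{r-2};Q>0]\ge\tfrac n2\,\E[\zeta_1^2(\zeta_1^2+16)^{r/2-1}]\gtrsim1.
\]
The second assertion follows from \eqref{mz}, because $n|\E[\zeta_1]|\le\|W_n\|_r$ and centering changes $Q$ by at most $\sqrt n\,|\E[\zeta_1]|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{A}]
By scaling, take $\delta=1$. Write $\nu,\cE,R$ for $\nu(t),\cE_r(t),R_r(t)$, and set
\[
n:=\lceil t\rceil\le2t,\quad \zeta_i:=\xi_i\wedge t,\quad V_k:=\tau_k-k,\quad W_k:=\zeta_1+\dots+\zeta_k\le V_k.
\]
Since $t|\E[\zeta_1]|=\beta(t)$, Lemma \ref{sums} and \eqref{scale} give
\begin{equation}\label{wstar}
\|W_n^*\|_r\lesssim R.
\end{equation}
Below, $\varepsilon\le1/4$ is a sufficiently small positive constant depending only on $r$.

\emph{Upper bound in (i).} It suffices to show that $\cE\lesssim R$ when $R\le\varepsilon t$. If $\xi_i>t$ for some $i\le n$, then $2W_n^*\ge t$. Otherwise $V_k=W_k$ for $k\le n$, and $\nu\le t$ implies $t-\nu<W_\nu$. In both cases $(t-\nu)^+\le2W_n^*$, so $\|(t-\nu)^+\|_r\lesssim R$.

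For the other side let $T:=\nu\wedge K$, where $K$ is a positive integer. From $T-1+W_{T-1}\le\tau_{T-1}\le t$ we get
\[
(T-t)^+\le1+\sum_{b\le B}Y_b,\qquad B:=\lceil T/n\rceil,\quad
Y_b:=\max_{j\le n}|W_{(b-1)n+j}-W_{(b-1)n}|.
\]
Here $B$ is a stopping time for the filtration generated by successive blocks of $n$ steps, and $B\le2+(T-t)^+/t$. By \eqref{stop} and \eqref{wstar},
\[
\|(T-t)^+\|_r\le1+C_rR\bigl(2+\|(T-t)^+\|_r/t\bigr).
\]
If $C_r\varepsilon\le1/2$, the last term can be absorbed on the left. Letting $K\to\infty$ gives $\|(\nu-t)^+\|_r\lesssim R$.

\emph{Lower bound in (i).} It suffices to show that $R\lesssim\cE$ when $\cE\le\varepsilon t$. Then $t\ge4$ and $\E[\nu]<\infty$. The martingale $(V_{k\wedge\nu})$ is dominated by the integrable variable $\sum_{i\le\nu}|\xi_i|$, so it is closed by $V_\nu$. As $V_\nu>t-\nu$, Jensen's inequality gives $\|V_{k\wedge\nu}^-\|_r\le\cE$ for all $k$. The case $k=1$ shows that $\xi^-\in\cL^r$.

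Now take $k=\lfloor t/2\rfloor$. We have $\Pro(\nu<k)\le(2\cE/t)^r\le2^{-r}$, and $\|V_j^-\|_r$ is nondecreasing in $j$. The strong Markov property at $\nu$ therefore gives
\[
\|V_k^-\|_r\le\cE+\tfrac12\|V_k^-\|_r<\infty.
\]
Since $n\le3k$ and $\E[V_j]=0$, it follows that
\begin{equation}\label{neg}
\|V_n^-\|_r\le6\cE,\qquad \E[|V_j|]\le12\cE\quad(j\le n).
\end{equation}
Apply Lemma \ref{sums} with exponent $1$ to the $\xi_i$. It shows that $n\E[\psi_1(\xi/a)]\le1$ for $a:=C\cE$, where $C\ge12$ is an absolute constant. For small $\varepsilon$ we have $a\le t$, and therefore
\[
\beta(t)\le n\E[|\xi|;|\xi|>a]\le a,\qquad n\Pro(|\xi|>4a)\le1/4.
\]

It remains to bound $\omega_r(t)$. Let $y\ge4a$ and $1\le j\le n$. The events
\[
\{\xi_i>y,\ |V_j-\xi_i|\le2a,\ |\xi_l|\le4a\text{ for all }l\le j,\ l\ne i\},\qquad i\le j,
\]
are disjoint, and each implies $V_j>y/2$. By independence and \eqref{neg}, each has probability at least $(1-\frac12-\frac14)\Pro(\xi>y)$. The same holds with the signs reversed, so
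\[
j\Pro(\pm\xi>y)\le4\Pro(\pm V_j>y/2).
\]
For the minus sign take $j=n$. For the plus sign only $y<t$ is needed, since $\zeta_1\le t$, and we take $j=\lceil t-y/2\rceil\ge t/2$. Then $V_j>y/2$ implies $\tau_j>t$, and hence $t-\nu>y/2-1$. Altogether, for all $y>0$,
\[
t\Pro(|\zeta_1|>y\vee4a)\le4\Pro(V_n^->y/2)+8\Pro(1+|\nu-t|>y/2).
\]
Integration against $ry^{r-1}dy$ gives $t\E[|\zeta_1|^r;|\zeta_1|>4a]\lesssim a^r$. Moreover $\psi_r\le4^r\psi_1$ on $[-4,4]$, and $|\zeta_1|\le|\xi|$. Thus $t\E[\psi_r(\zeta_1/a)]\lesssim1$, and \eqref{scale} gives $\omega_r(t)\lesssim a$.

\emph{Proof of (ii).} Now $t\to\infty$. By (i), \eqref{lln} is equivalent to $R=o(t)$. By \eqref{scale}, this is equivalent to $t\E[\phi(\xi/t)]\to0$, where
\[
\phi(x):=\psi_r(x\wedge1)+(x-1)^+ .
\]
The function $\phi$ equals $\psi_r$ on $(-\infty,0]$ and $\psi_1$ on $[0,\infty)$. Hence it satisfies \eqref{scale}, and $\phi(x+y)\le\phi(2x)+\phi(2y)\lesssim\phi(x)+\phi(y)$. Since $t\phi(\pm1/t)\to0$, the condition is equivalent to
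\begin{equation}\label{phi}
t\E[\phi(\tau/t)]\to0.
\end{equation}
Splitting the expectation at $\tau=\pm t$ shows that \eqref{phi} is equivalent to \eqref{new}.
\end{proof}

\noindent\textbf{Remarks.} (1) For $r\ge2$,
\[
\omega_r(t)\asymp(t/\delta)^{1/2}\|\xi\wedge t\|_2+(t/\delta)^{1/r}\|\xi\wedge t\|_r.
\]

(2) For all $r\ge1$, the inequalities $\psi_r(x)\le x^2+|x|^{r\vee2}$ and $(x-t)^+\le x^2/t$ give
\begin{equation}\label{crude}
R_r(t)\le\delta+2\|\xi\|_{r\vee2}\sqrt{t/\delta}+\Var[\tau]/\delta.
\end{equation}
Thus \eqref{oldrate} holds without the first assumption in \eqref{old}. The second is not needed for \eqref{lln} either. For $r\le2$, say, $\Var[\tau]=o(\delta t)$ suffices, and \eqref{new} even permits infinite variance. For a fixed distribution, \eqref{new} reduces to $\E[(\tau^-)^r]<\infty$.

(3) The minimum with $t$ cannot be removed from (i). For steps $\pm1$ with mean $\delta\to0$ we have $\delta\E[\nu(1)]=2$, so $\cE_1(1)\le4$, whereas $\omega_1(1)\asymp\delta^{-1/2}$. Theorem \ref{C} covers this range.

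\subsection{The leading term of the error}\label{s22}
The usual linearization of $t-\delta\nu(t)$ is $\sum_{i\le t/\delta}\xi_i$, which need not belong to $\cL^r$ under \eqref{new}. However, a large step at time $i$ cannot move the passage to a time earlier than $i$. This suggests the sum
\[
H(t):=\sum_{1\le i\le t/\delta}\xi_i\wedge(t-i\delta).
\]

\begin{theorem}\label{B}
Let $r\ge1$ and suppose that \eqref{new} holds as $\delta=o(t)$. Then
\[
\|\delta\nu(t)-t+H(t)\|_r=O(\delta)+o(R_r(t)).
\]
In particular, if $\delta=o(R_r(t))$, then $\|\delta\nu(t)-t\|_r\sim\|H(t)\|_r$.
\end{theorem}

\begin{proof}
Take $\delta=1$ and keep the preceding notation, so that $t\to\infty$ and $R=o(t)$. Put $\gamma:=1/(r\vee2)$ and fix $\eta\in(0,1/8)$. The $o(\cdot)$ terms may depend on $\eta$, but the constants in $\lesssim$ do not. We may assume that $R\le\eta t$. From $t\E[\psi_r(\zeta_1/R)]\le1$, $\beta(t)\le R$ and \eqref{scale} we obtain
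\begin{equation}\label{three}
\E[(\xi-R)^+]\le\frac{2R}t,\qquad \E[(\xi^+\wedge R)^2]\le\frac{R^2}t,\qquad
z\E\Bigl[\psi_r\Bigl(\frac{\zeta_1}{(z/t)^\gamma R}\Bigr)\Bigr]\le1
\end{equation}
for $0<z\le t$. Note also that $|\xi\wedge z|\le|\zeta_1|$ for $0\le z\le t$.

\emph{Step 1: other levels.} For $\eta t\le z\le t$, \eqref{three} gives $R_r(z)\le1+3(z/t)^\gamma R=o(z)$. By Theorem \ref{A}(i), eventually
\begin{equation}\label{lev1}
\|\nu(z)-z\|_r\lesssim1+\eta^\gamma R,\qquad \eta t\le z\le5\eta t.
\end{equation}
We also have
\begin{equation}\label{lev2}
\sup_{z\ge0}\frac{\|\nu(z)-z\|_r}{t+z}\to0.
\end{equation}
Indeed, fix $\theta\in(0,1)$. Since $\phi$ satisfies \eqref{scale}, condition \eqref{phi} holds along any sequence of levels $z\ge\theta t$. By Theorem \ref{A}(ii), $\|\nu(z)-z\|_r=o(z)$ uniformly in $z\ge\theta t$. For $z<\theta t$ the norm is at most $\|\nu(\theta t)\|_r+\theta t=(2+o(1))\theta t$. Letting $\theta\to0$ proves \eqref{lev2}.

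\emph{Step 2: the last terms of $H(t)$.} For integers $0\le j\le t$ put $H_j:=\sum_{j<i\le t}\xi_i\wedge(t-i)$. For $y\ge0$,
\[
|\E[\xi\wedge y]|=\E[(\xi-y)^+]\le\E[(\xi-R)^+]+\E[((\xi^+\wedge R)-y)^+].
\]
Also $\sum_{l\ge0}(x-l)^+\le x+x^2$ for $x\ge0$. By \eqref{three}, the absolute values of the means of the terms of $H_j$ add up to at most $2R(t-j)/t+R/\sqrt t+R^2/t$. The square function of these terms is dominated by that of the corresponding $\zeta_i$. Therefore \eqref{mz}, Lemma \ref{sums} and \eqref{three} give, uniformly in $j$,
\begin{equation}\label{Hj}
\|H_j\|_r\lesssim(1-j/t)^\gamma R+o(R).
\end{equation}

\emph{Step 3: decomposition.} Let
\[
k:=\lfloor(1-3\eta)t\rfloor,\quad \kappa:=\inf\{i:|V_i|>\eta t\},\quad \rho:=\kappa\wedge k,\quad Z:=t-\tau_\rho .
\]
For $1\le i<\rho$ we have $\tau_i\le t$ and $\xi_i\le2\eta t\le t-i$. Thus $\nu=\rho$ if $Z<0$, and $\nu=\rho+\nu'(Z)$ if $Z\ge0$, where $\nu'$ refers to the walk restarted at time $\rho$. Moreover $H(t)=V_{\rho-1}+\xi_\rho\wedge(t-\rho)+H_\rho$. Hence $\nu-t+H(t)=J_1+J_2$, where
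\[
J_1:=(\nu'(Z)-Z)1_{\{Z\ge0\}}+H_\rho,\qquad
J_2:=V_\rho\wedge(t-\rho+V_{\rho-1})-V_\rho\wedge(t-\rho).
\]

We have $|J_2|\le|V_{\rho-1}|$. Also $J_2=0$ unless $V_\rho>2\eta t$, which forces $\xi_\rho>\eta t$. Since $V_{i-1}=W_{i-1}$ on $\{\kappa\ge i\}$, \eqref{wstar} and \eqref{phi} give
\[
\E[|J_2|^r]\le\sum_{i\le k}\E[|W_{i-1}|^r]\,\Pro(\xi>\eta t)\lesssim R^r\,t\Pro(\xi>\eta t)=o(R^r).
\]

To bound $J_1$, condition on the walk up to time $\rho$. On $\{\kappa>k\}$ we have $\rho=k$ and $\eta t\le Z\le5\eta t$. By \eqref{lev1} and \eqref{Hj}, the conditional $\cL^r$ norm of $J_1$ is then $\lesssim1+\eta^\gamma R+o(R)$.

On $\{\kappa\le k\}$, \eqref{lev2} and \eqref{Hj} bound the conditional norm by $o(1)(t+V_\kappa^-)$, with a deterministic $o(1)$. On this event either $W_\kappa=V_\kappa$ or $W_\kappa\ge(1-\eta)t$, so $W_n^*\ge\eta t$. As $V_\kappa^-\le W_\kappa^-$, we get $t+V_\kappa^-\le(1+1/\eta)W_n^*$. By \eqref{wstar}, this event contributes $o(R)$ to $\|J_1\|_r$.

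We have shown that $\|\nu-t+H(t)\|_r\le C_r(1+\eta^\gamma R)+o(R)$. Since $\eta$ is arbitrary, the first assertion follows. The second follows from the first and Theorem \ref{A}(i).
\end{proof}

\noindent\textbf{Remark.} If \eqref{new} holds with $r=2$ and $\delta=o(R_2(t))$, the theorem gives
\[
\E[(\delta\nu(t)-t)^2]\sim\sum_{1\le i\le t/\delta}\Var[\xi\wedge(t-i\delta)]
+\Bigl(\sum_{1\le i\le t/\delta}\E[(\xi-t+i\delta)^+]\Bigr)^2 .
\]
No regular variation or limiting distribution is assumed.

\subsection{The case of arbitrary walks and arbitrary moments}\label{s23}
In this subsection $\tau$ is any real random variable, and $\nu=\nu(t)$ may be infinite. Fix $t>0$. For integers $k\ge0$ put
\[
u_k:=\Pro(\nu>k),\quad p_k:=\Pro(\tau_k\le t),\quad \Lambda_k:=\sum_{j=1}^k\frac{1-p_j}{j},\quad v_k:=p_ke^{-\Lambda_k}.
\]
For real $x\ge0$ write $u(x):=u_{\lfloor x\rfloor}$, and similarly for the other sequences. The function $v$ involves only the one-dimensional distributions of the walk. The next theorem shows that it may replace $u$ in the computation of moments.

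\begin{theorem}\label{C}
For every random walk and all $r>0$, $t>0$ and $c\ge1$,
\[
\E[|\nu(t)-c|^r]\asymp D:=\int_0^c r(c-x)^{r-1}(1-v(x))\,dx+\int_c^\infty r(x-c)^{r-1}v(x)\,dx.
\]
In particular, for any $r>0$, \eqref{lln} holds as $\delta=o(t)$ if and only if $D=o(c^r)$ for $c=t/\delta$.
\end{theorem}

Let $M_k:=\max_{0\le j\le k}\tau_j$. Spitzer's identity \cite{spi} states that, for $0\le s<1$ and $\lambda\ge0$,
\begin{equation}\label{spitzer}
\sum_{k\ge0}s^k\E[e^{-\lambda M_k}]=\exp\Bigl(\sum_{j\ge1}\frac{s^j}j\E[e^{-\lambda\tau_j^+}]\Bigr).
\end{equation}
Differentiation in $s$ gives, with $(\tau_j')$ an independent copy of the walk,
\begin{equation}\label{rec}
k\Pro(M_k\le x)=\sum_{i=0}^{k-1}\Pro\bigl(M_i+(\tau'_{k-i})^+\le x\bigr),\qquad x\in\mathbb R.
\end{equation}
We first collect some consequences of these identities. Part (i) below uses an independent killing time and subadditivity, as in \cite{kmr}. Harmonic renewal measures were related to passage times by Alsmeyer \cite{als}. Part (iii) is suggested by the stick-breaking description of the concave majorant \cite{ap}.

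\begin{lemma}\label{fl}
Let $\bar u_k:=(u_0+\dots+u_k)/(k+1)$. Then:
\begin{enumerate}
\item[(i)] $\bar u_k\asymp e^{-\Lambda_k}$ for $k\ge0$, with absolute constants;
\item[(ii)] $1-v_k\le3(1-u_k)$ for $k\ge0$;
\item[(iii)] $u_k\le l^{-1}\sum_{i=0}^{l-1}u_ip_{k-i}$ for $1\le l\le k$;
\item[(iv)] $k^{-1}\sum_{i=0}^{k-1}u_ip_{k-i}\le2u_{\lfloor k/2\rfloor}$ for $k\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
We may assume $k\ge1$. By the strong Markov property, $\nu(x+y)$ is stochastically smaller than the sum of independent copies of $\nu(x)$ and $\nu(y)$.

(i) Let $s=k/(k+1)$, and let $G$ be independent of the walk with $\Pro(G=j)=(1-s)s^j$, $j\ge0$. By the observation above, $F(x):=\Pro(M_G\le x)=1-\E[s^{\nu(x)}]$ is subadditive on $[0,\infty)$. By \eqref{spitzer}, $M_G$ is compound Poisson with L\'evy measure $\Pi(dx)=\sum_j j^{-1}s^j\Pro(\tau_j\in dx)$ on $(0,\infty)$. Hence $xF(dx)$ is the convolution of $x\Pi(dx)$ and $F(dx)$, and
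\[
F(t)\int_{(0,t]}x\,\Pi(dx)\le2tF(2t)\le4tF(t).
\]
As $F(t)>0$, the jumps of size at most $t$ have a sum with mean at most $4t$. This sum is at most $8t$ with probability at least $1/2$, and it is independent of the larger jumps. Therefore
\[
\tfrac1{16}e^{-\Pi(t,\infty)}\le\tfrac18F(8t)\le F(t)\le e^{-\Pi(t,\infty)}.
\]
Both $\sum_{j\le k}(1-s^j)/j$ and $\sum_{j>k}s^j/j$ are at most $1$, so $|\Pi(t,\infty)-\Lambda_k|\le1$. Finally, $F(t)=(1-s)\sum_is^iu_i$ lies between $\bar u_k/e$ and $\bar u_k+u_k\le2\bar u_k$.

(ii) By \eqref{rec}, $lu_l\le\sum_{i<l}u_ip_{l-i}$. Thus $\bar u_{l-1}-u_l\ge u_kl^{-1}\sum_{j=1}^l(1-p_j)$ for $1\le l\le k$. Since $\bar u_0=1$ and $\bar u_{l-1}-\bar u_l=(\bar u_{l-1}-u_l)/(l+1)$,
\[
1-u_k=\sum_{l=1}^{k-1}\frac{\bar u_{l-1}-u_l}{l+1}+(\bar u_{k-1}-u_k)\ge u_k\Lambda_k.
\]
Hence $1-u_k\ge\Lambda_k/(1+\Lambda_k)\ge(1-e^{-\Lambda_k})/2$. Together with $1-p_k\le1-u_k$, this proves (ii).

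(iii) Put $a_i:=\Pro(M_i+(\tau'_{k-i})^+\le t)\le u_ip_{k-i}$ and $w_l:=l^{-1}\sum_{i<l}a_i$. For $1\le l<k$, apply \eqref{rec} to $M_l$ and use $x^++y^+\ge(x+y)^+$. This gives $a_l\le w_l$, and so $w_{l+1}\le w_l$. As $w_k=u_k$ by \eqref{rec}, the claim follows.

(iv) By \eqref{rec} with $x=2t$, the left side is at most $\Pro(\nu(2t)>k)\le2\Pro(\nu>k/2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{C}]
Let $L:=\lceil2c\rceil\le3c$. For a function $f$ with values in $[0,1]$ put
\[
I_-(f):=\int_0^cr(c-x)^{r-1}(1-f(x))\,dx,
\]
and let $I_0(f)$ and $I_+(f)$ be the integrals of $r(x-c)^{r-1}f(x)$ over $(c,2L)$ and $(2L,\infty)$. The sum of the three is $A:=\E[|\nu-c|^r]$ for $f=u$, and $D$ for $f=v$. We always have $I_-(f)+I_0(f)\lesssim c^r$.

\emph{Step 1: the tails.} Use Lemma \ref{fl}(iii) with $l=\lfloor k/2\rfloor+1$ and substitute $j=k-i$. Then $i\le j\le k\le2j$, and Lemma \ref{fl}(i) gives
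\[
I_+(u)\asymp\sum_{k\ge2L}k^{r-1}u_k\lesssim\sum_{j\ge L}j^{r-2}p_j\sum_{i\le j}u_i\lesssim\sum_{j\ge L}j^{r-1}v_j\lesssim D.
\]
The reverse substitution, with Lemma \ref{fl}(i) and (iv), gives
\[
I_+(v)\asymp\sum_{j\ge2L}j^{r-2}p_j\sum_{i\le j}u_i\lesssim\sum_{k\ge2L}k^{r-2}\sum_{i<k}u_ip_{k-i}\lesssim\sum_{k\ge L}k^{r-1}u_k\lesssim A.
\]

\emph{Step 2: $I_-(u)+I_0(u)\lesssim D$.} If $\Lambda(c/2)>\log2$, then $v<1/2$ on $[c/2,c)$, so $D\gtrsim c^r$ and we are done. Otherwise $\Lambda(x)\le\log2+12$ for $x\le6c$. Since $u\le p$ and $v\le p$, we then have
\[
I_0(u)\le I_0(p)\lesssim D,\qquad I_-(p)\le D.
\]
For an integer $1\le j\le c$ and $x\ge0$, consideration of $\tau_{\lfloor x\rfloor+j}-\tau_{\lfloor x\rfloor}$ shows that
\[
\Pro(\tau_j\le0)\le1-p(x)+p(x+j).
\]
Integration over $c-2j/3\le x\le c-j/3$ gives $j^r\Pro(\tau_j\le0)\lesssim I_-(p)+I_0(p)\lesssim D$.

Let $\ell$ be the largest integer $j\in[1,c]$ with $\Pro(\tau_j\le0)>1/2$, and let $\ell=0$ if there is none. Then $\ell^r\lesssim D$, and $\Pro(\tau_j\ge0)\ge1/2$ for all integers $j\in[2\ell,c]$. By the strong Markov property at $\nu$,
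\[
1-u(x)\le2\bigl(1-p(x+2\ell)\bigr),\qquad0\le x\le c-2\ell.
\]
Use this for $x<c-4\ell$, where $c-x-2\ell\asymp c-x$, and use $1-u\le1$ elsewhere. We obtain $I_-(u)\lesssim I_-(p)+\ell^r\lesssim D$.

\emph{Step 3: $I_-(v)+I_0(v)\lesssim A$.} Assume $A<\infty$. Lemma \ref{fl}(ii) gives $I_-(v)\le3A$, so it suffices to bound $I_0(p)$. Let $m$ be an integer median of $\nu$. Then $|m-c|^r\le2A$ and $\E[|\nu-m|^r]\lesssim A$. If $m<c/2$, then $A\gtrsim c^r$ and we are done. So assume $m\ge c/2$, whence $2L\le12m$. Put $g(y):=\Pro(|\nu-m|\ge y)$.

Let $1\le j\le b:=\lceil m/2\rceil$. If $\tau_j\le0$, then $\nu\ne j$. If also $\nu>j$, then $\nu\ge j+\nu'(t)$, where $\nu'$ refers to the walk restarted at time $j$. Since $\Pro(\nu'(t)\ge m)\ge1/2$ and $j-1\le m-j$,
\[
\Pro(\tau_j\le0)\le\Pro(\nu\le m-j)+2\Pro(\nu\ge m+j)\le2g(j).
\]
Any integer $1\le j\le12m$ is a sum of $\lceil j/b\rceil\le24$ nearly equal positive integers, each in $[j/48,b]$. A union bound therefore gives
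\begin{equation}\label{back}
\Pro(\tau_j\le0)\le48g(j/48),\qquad1\le j\le12m.
\end{equation}

Let $m\le k\le12m$ and $d:=k+1-m$. If $\tau_k\le t$ and $\nu<m+d/2$, then $k-\nu>d/2-1$ and $\nu\ne k$. Hence $k-\nu\ge1\vee(d/2-1)\ge d/4$, and $\tau_k-\tau_\nu<0$. By the strong Markov property and \eqref{back},
\[
p_k\le g(d/2)+48g(d/192)\le49g(d/192).
\]
If $c+2|m-c|<x<2L$ and $k=\lfloor x\rfloor$, then $k\ge m$ and $d>x-m\ge(x-c)/2$. Consequently,
\[
I_0(p)\le(2|m-c|)^r+49\int_0^\infty ry^{r-1}g(y/384)\,dy\lesssim A.\qedhere
\]
\end{proof}

\noindent\textbf{Remark.} For $r\ge1$, every constant in this proof is at most $C^r$ with $C$ absolute. Thus $\|\nu(t)-c\|_r$ and $D^{1/r}$ are comparable uniformly in $r\ge1$ as well.

\subsection{The case of renewal processes and Anscombe's theorem}\label{s24}
Suppose that $\Pro(\tau>0)=1$ and $\delta<\infty$. Let $N(t):=\nu(t)-1$ be the number of renewals in $(0,t]$, and let $\tau(t):=\tau_{N(t)}$. Theorems \ref{A} and \ref{B} hold with $N(t)$ in place of $\nu(t)$, since this changes the error by at most $\delta$. One condition now serves for all $r$.

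\begin{theorem}\label{D}
As $\delta=o(t)$, the following are equivalent:
\begin{enumerate}
\item[(a)] $\delta N(t)/t\to1$ in probability;
\item[(b)] $\delta N(t)/t\to1$ in $\cL^r$ for every $r>0$;
\item[(c)] $\E[\tau\wedge(\tau^2/t)]=o(\delta)$.
\end{enumerate}
They imply that $\tau(t)/t\to1$ in $\cL^1$.
\end{theorem}

\begin{proof}
The second condition in \eqref{new} is vacuous, so Theorem \ref{A}(ii) shows that (b) and (c) are equivalent. Clearly (b) implies (a). Under (a), eventually $\Pro(\nu(t)>k)\le1/2$ for $k=\lceil2t/\delta\rceil$. Since the steps are positive, $\Pro(\nu(t)>jk)\le2^{-j}$ for all $j\ge1$. All powers of $\delta N(t)/t$ are then uniformly integrable, which gives (b).

Finally, $0\le t-\tau(t)\le\tau_{\nu(t)}-\tau_{\nu(t)-1}$. For $0<\varepsilon<1$, Wald's identity yields
\[
\Pro(t-\tau(t)>\varepsilon t)\le\E[\nu(t)]\,\Pro(\tau>\varepsilon t)\le\frac{\E[\nu(t)]}{\varepsilon^2t}\,\E[\tau\wedge(\tau^2/t)]\to0.
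\]
As $0\le\tau(t)/t\le1$, the convergence holds in $\cL^1$.
\end{proof}

\noindent\textbf{Remarks.} (1) Condition (c) replaces the assumption $\E[\tau^{r+1}]=O(\delta^{r+1})$ of \cite[Theorem 2.3]{fel}. Its equivalence with (a) is a form of the classical criterion for relative stability of positive sums \cite{gk}.

(2) Let $\tau$ be integer valued, and let $(Y_k)$ be uniformly continuous in probability and converge in distribution to $Y_\infty$. Under (c), Anscombe's theorem \cite{ans} shows that $Y_{\tau(t)}$ has the same limit. In \cite[Theorem 2.4]{fel} this requires $\Var[\tau]=O(\delta^2)$.

\section{Low-rate estimation}\label{s3}
Let $S_j=X_1+\dots+X_j$, where the $X_j$ are i.i.d.\ with a fixed distribution of mean $\mu\in(0,\infty)$. A sensor with threshold $\Delta>0$ reports at the times
\[
\tau_k:=\inf\{j>\tau_{k-1}:S_j-S_{\tau_{k-1}}\ge\Delta\},\qquad\tau_0:=0.
\]
The estimators $\check\mu_t:=\Delta N(t)/t$ and $\hat\mu_t:=\Delta N(t)/\tau(t)$, with $0/0:=0$, use only these times. For observations with finite variance, \cite[Theorem 3.2]{fel} shows that both are consistent and bounds the $\cL^1$ error of $\check\mu_t$. We remove the variance assumption from the consistency result. We also find the asymptotic mean square error of $\check\mu_t$ when $\Delta=o(\sqrt t)$.

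\begin{theorem}
Let $\Delta,t\to\infty$ with $\Delta=o(t)$.
\begin{enumerate}
\item[(i)] $\check\mu_t\to\mu$ in $\cL^r$ for every $r>0$, and $\hat\mu_t\to\mu$ in probability.
\item[(ii)] If $\sigma^2:=\Var[X_1]\in(0,\infty)$ and $\Delta=o(\sqrt t)$, then, with $b_\Delta:=\E[S_{\tau_1}-\Delta]$,
\[
\E[(\check\mu_t-\mu)^2]\sim\frac{\sigma^2}t+\Bigl(\frac{\mu b_\Delta}{\Delta}\Bigr)^2.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
We use two facts from \cite[Chapter 3]{gut}. First, $\tau/\Delta\to1/\mu$ in $\cL^1$. Second, if $0<\sigma^2<\infty$, then $(\tau-\Delta/\mu)/\sqrt\Delta$ converges in distribution to $\mathcal N(0,\sigma^2/\mu^3)$, and its square is uniformly integrable. These facts apply to our $\tau$ because it lies between the strict passage times of $(S_j)$ over $\Delta-1$ and $\Delta$.

(i) By the first fact, $\delta\sim\Delta/\mu$ and $\tau/\delta$ is uniformly integrable. Hence condition (c) of Theorem \ref{D} holds, and both assertions follow.

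(ii) By the second fact, $\xi^2/\delta$ is uniformly integrable, and its mean tends to $\sigma^2/\mu^2$. Thus $R_2(t)=O(\sqrt t)$ by \eqref{crude}, and
\[
|\E[H(t)]|\le\sum_{j\ge0}\E[(\xi-j\delta)^+]\le\E[|\xi|]+\E[\xi^2]/\delta=o(\sqrt t).
\]
Every term of $H(t)$ has variance at most $\E[\xi^2]$. Since $\E[\xi^2;\xi>\delta]=o(\delta)$, all terms but the last have variance $(1+o(1))\E[\xi^2]$, uniformly. Hence $\Var[H(t)]\sim t\sigma^2/\mu^2$. By Theorem \ref{B}, $\delta N(t)-t$ has mean $o(\sqrt t)$ and second moment asymptotic to $t\sigma^2/\mu^2$.

Wald's identity gives $\mu\delta=\Delta+b_\Delta$, so
\[
\check\mu_t-\mu=\frac\Delta\delta\cdot\frac{\delta N(t)-t}{t}-\frac{b_\Delta}\delta.
\]
After squaring and taking expectations, the cross term is $o(t^{-1/2})\,b_\Delta/\delta$. This is negligible compared with $1/t+(b_\Delta/\delta)^2$.
\end{proof}

\noindent\textbf{Remark.} In case (ii), the proof gives $\|\delta N(t)/t-1\|_2\sim\sigma/(\mu\sqrt t)$. The bound $O(\delta/t)$ for this norm, stated in \cite[Lemma 3.1(ii)]{fel}, therefore needs the restriction $\sqrt t=O(\delta)$.

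\section{Conclusions}\label{s4}
For $r\ge1$, the low-rate renewal theorem holds exactly under the two truncated moment conditions \eqref{new}. Up to an additive term of order $\delta$, the error $t-\delta\nu(t)$ then has size $R_r(t)$ and leading term $H(t)$. Theorem \ref{C} gives the order of the error in all remaining cases. For $r<1$ and steps of both signs, that criterion involves the distributions of all the $\tau_k$, and we have not reduced it to truncated moments of a single step.

\end{document}
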